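# On Decentralized Adaptive Gradient Methods That Adapt to the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized adaptive gradient methods usually drive the learning rates of all nodes to a common value, and their guarantees depend on the spectral gap of a mixing matrix. We show that this design can be very costly. On a network where it needs polynomially many rounds, a method with unequal learning rates needs only $O(\log^2N)$. We propose a framework in which every link has its own adaptive weight and every node lowers its learning rate according to the weights of its links. Nodes exchange only their iterates and are given no information about the graph or the losses. For convex Lipschitz losses, the communication term of the resulting AdaGrad is optimal among zero-respecting algorithms, up to logarithmic factors. This holds simultaneously on every connected graph and for every assignment of Lipschitz constants to nodes, in high dimension. The upper bound extends to unknown link outages. For smooth nonconvex losses, the framework gives linear speedup after $\tilde O(N\,\mathrm{diam}^2)$ iterations, whatever the spectral gap.

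## 1 Introduction

In decentralized training, $N$ nodes minimize the average of their losses by communicating with their neighbors in a graph. The cost of this restriction is usually measured by the spectral gap of a mixing matrix. For convex Lipschitz losses and eigengap $\gamma$, the best known error after $T$ steps is of order $1/\sqrt T+1/(\sqrt\gamma\,T)$, and it is optimal for the worst network with that gap (Scaman et al., 2018). Attaining it requires knowing $\gamma$ and the Lipschitz constants.

Adaptive methods such as AdaGrad (Duchi et al., 2011) learn such constants during the run, and they can be much faster than a method tuned for the worst case. Chen, Karimi, Zhao and Li (2021) studied how to decentralize them. They showed that combining local adaptive learning rates with ordinary mixing, as DADAM does (Nazari et al., 2019), can lead to a wrong limit. Their remedy is a second consensus process that equalizes the learning rates. It restores convergence, but the resulting bounds depend on the network much as those of decentralized SGD do.

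This paper asks whether adaptivity can reduce the cost of the network itself. The answer is yes, and the gain comes from letting learning rates disagree. Our **contributions** are the following.

- We exhibit a problem on which the projected framework of Chen et al. needs $\Omega(N)$ rounds, and EXTRA-type methods with a common learning rate need $\Omega(\sqrt N)$ rounds. Our method needs $O(\log^2N)$ (Theorem 1).
- We give a framework that decentralizes any nonincreasing learning rate rule. Its regret has essentially no network term, and the cumulative disagreement across each link is logarithmic in $T$ (Theorem 2).
- We obtain a single-loop decentralized AdaGrad whose communication term matches a lower bound for each graph and each profile of Lipschitz constants, up to logarithmic factors (Theorems 3 and 4). To our knowledge, no earlier method achieves this without being told the graph or the constants.
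- We extend the upper bound to arbitrary link outages (Theorem 5) and apply the framework to smooth nonconvex problems (Theorem 6).

Section 2 describes the setting and the price of consensus. Section 3 presents the framework and its applications. Section 4 works out examples, and Section 5 concludes.

**Notations**: $x_{t,i}$ is the iterate of node $i$ in round $t$, and a superscript $j$ selects a block of coordinates. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $\log$ for the natural logarithm. The graph distance is $\mathrm{dist}$, its maximum is $\mathrm{diam}$, and $k\sim i$ means that $k$ is a neighbor of $i$.

## 2 Decentralized Adaptive Training and the Price of Consensus

### 2.1 Related Work

**Decentralized optimization.** The basic algorithms we build on are EXTRA (Shi et al., 2015) and the primal-dual method of Chambolle and Pock (2011). Lan et al. (2020) and Scaman et al. (2018) obtain $O(1/T)$ communication terms for nonsmooth losses. Kluger et al. (2026) give nearly optimal rates for smooth stochastic convex problems. These results are stated in spectral terms. One can replace the spectral gap by the diameter if a spanning tree or a similar global structure is built first (Lu and De Sa, 2021; Vogels et al., 2021; Tyurin and Richtárik, 2024). Our lower bound develops the chain constructions of Arjevani and Shamir (2015) and Scaman et al. (2018).

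**Adaptive gradient methods.** Decentralized methods that need no problem parameters include those of Li et al. (2024) and Chen, Kuruzov and Scutari (2026). Their rates remain spectral. Xu et al. (2017) adapt local ADMM penalties, and Du and Wai (2026) refine edge weights during the run. Neither shows optimality on a given graph.

Three of our ingredients have clear precedents. The coupling between node and link stepsizes is the diagonal preconditioning of Pock and Chambolle (2011). Stepsizes proportional to a running maximum appear in DoG (Ivgi et al., 2023). Conductances that grow with the flow they carry appear in Physarum dynamics (Bonifaci et al., 2012). Our main new observation is that such a link pays for the smaller learning rates it imposes on its endpoints.

### 2.2 Decentralized Optimization

We consider
$$\min_{x\in X} f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
where only node $i$ has access to $f_i$. The optimal value is $f^*$. The variable is split into blocks $x^j\in\mathbb R^{d_j}$, each with its own learning rate. Scalar blocks give coordinate-wise methods, and a single block gives the usual Euclidean setting.

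**A1.** The graph $(V,E)$ is undirected and connected, with $N\ge2$ nodes.

**A2.** $X=\prod_jX^j$, where $X^j$ is compact and convex with diameter at most $D_j>0$. Each $f_i$ is convex on $\mathbb R^d$. At points of $X$, block $j$ of every subgradient of $f_i$ has norm at most $G_{ij}\le G$.

**A3.** Given the past, the stochastic gradient $g_{t,i}$ has its mean in $\partial f_i(x_{t,i})$. Moreover, $\|g^j_{t,i}\|\le G$.

The constant $G$ will enter the convex bounds only through
$$\ell_T=1+\log\big(N^2+NTG/\epsilon\big),$$
where $\epsilon>0$ is an arbitrary small input of the algorithm.

For weights $w\in\mathbb R_+^N$, define the *spread*
$$S_T^n(w)=\max_\varphi\ \min_{c\in\mathbb R^n}\ \frac1N\sum_iw_i\|\varphi(i)-c\|,$$
where $\varphi:V\to\mathbb R^n$ ranges over maps with $\|\varphi(i)-\varphi(k)\|\le\min\{\mathrm{dist}(i,k),T\}$. This is a weighted first-moment version of the spread constant of Alon et al. (1998). Lemma A.3 shows that
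$$S_T^n(w)\le\min_k\frac1N\sum_iw_i\,\mathrm{dist}(i,k),\qquad S_T^n(w)\le\sqrt{\frac{\frac1N\sum_iw_i^2}{1-\lambda_2(W)}},\qquad S_T^n(w)\le6\sqrt{\log N}\,S^1_T(w).\tag{1}$$
The middle bound holds for every symmetric stochastic matrix $W$ supported on the graph with second largest eigenvalue $\lambda_2(W)<1$.

### 2.3 Slow Convergence under Learning Rate Consensus

We consider two families of methods. In both, $m_{t,i}$ is a local search direction and $1/a_{t,i}>0$ is a learning rate. The first family is
$$x_{t+1,i}=\Pi_X\Big(\sum_kW_{t,ik}\,x_{t,k}-\frac{m_{t,i}}{a_{t,i}}\Big),\tag{2}$$
where each $W_t$ is doubly stochastic and supported on the graph. It contains the projected versions of decentralized SGD, DADAM, and every instance of the framework of Chen et al. (2021).

The second family corrects for heterogeneity. Each link has a weight $\kappa_{t,ik}=\kappa_{t,ki}>0$ and a multiplier with $p_{1,ik}=0$. Each node has a number $b_{t,i}\ge0$ and a closed convex set $X_i$, equal to $X$ unless stated otherwise. The update is
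$$\begin{aligned}
y_{t,ik}&=x_{t,i}-x_{t,k},& p_{t+1,ik}&=p_{t,ik}+\kappa_{t,ik}\,y_{t+1,ik},\\
q_{t,ik}&=p_{t,ik}+\kappa_{t,ik}\,y_{t,ik},& Q_{t,i}&=\sum_{k\sim i}q_{t,ik},\\
a_{t,i}&=b_{t,i}+2\sum_{k\sim i}\kappa_{t,ik},& x_{t+1,i}&=\Pi_{X_i}\Big(x_{t,i}-\frac{m_{t,i}+Q_{t,i}}{a_{t,i}}\Big).
\end{aligned}\tag{3}$$
With constant weights, a common learning rate and no projection, this is EXTRA.

Now take two complete binary trees with $N/2$ nodes each and join their roots. Let $X=[0,1]$. Set $f_i(x)=x$ on the left tree and $f_i(x)=-2x$ on the right tree, and start all nodes at $0$.

**Theorem 1.** *On this problem, suppose that $m_{t,i}\ge0$ on the left tree, as holds for gradients and their moving averages. The network average of the iterates has error at least $1/8$:*

*(a) for all $t\le N/4$ under (2), with any matrices $W_t$ and any learning rates;*

*(b) for all $t\le\sqrt N/2$ under (3), if $a_{t,i}=a_t$ is common to all nodes and $a_t$ and the link weights are nondecreasing in $t$.*

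*In contrast, the decentralized AdaGrad of Section 3.3 with $\epsilon=1$ has error below $1/8$ at every node after $O(\log^2N)$ rounds.*

*Proof.* The error at $x$ is $(1-x)/2$. It therefore suffices to show that the average over the left tree $U$ is at most $1/2$.

(a) For $i\in U$ we have $x_{t+1,i}\le\sum_kW_{t,ik}x_{t,k}$. The columns of $W_t$ sum to one, and only one link leaves $U$. Hence $\sum_{i\in U}x_{t,i}$ grows by at most $1$ per round, and the left average is at most $2t/N$.

(b) On the link between the roots, $|q_t|\le t\kappa_t\le ta_t/2$. Put
$$\Phi_t=\sum_{i\in U}x_{t,i}^2+\sum_{e\subset U}\frac{p_{t,e}^2}{a_t\kappa_{t,e}}.$$
Lemma A.1 with $z_i=0$, together with the monotonicity of $a_t\kappa_{t,e}$, gives $\Phi_{t+1}\le\Phi_t+t$. So $\Phi_t\le t^2/2$. By Cauchy–Schwarz, the left average is at most $t/\sqrt N$.

The last claim is Theorem 3(iii) with $\mathrm{diam}=O(\log N)$. ∎

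Our method also belongs to family (3), and its weights are nondecreasing. The only hypothesis of (b) that it violates is the agreement of learning rates.

## 3 On Adapting to the Network

### 3.1 Why Learning Rates Should Differ

DADAM is biased because a node rescales its gradient but not the pull of its neighbors. In (3), both are divided by $a_{t,i}$, and $\sum_iQ_{t,i}=0$. Unequal learning rates therefore do not move the fixed points.

They do affect the speed. At a solution, the multipliers form a flow $p^*$ that balances the local gradients. With fixed weights and a domain of diameter $D$, the usual primal-dual analysis pays about
$$\sum_e\big(D^2\kappa_e+\|p_e^*\|^2/\kappa_e\big).$$
Uniform weights give a cost proportional to the $\ell_2$ norm of the flow, which is where the spectral gap enters. The choice $\kappa_e=\|p_e^*\|/D$ gives its $\ell_1$ norm, which is a transportation cost. This is the familiar gain of AdaGrad, taken over links instead of coordinates. To obtain it, nodes at a bottleneck must take much smaller steps than the others. Since $p^*$ is unknown, the weights have to be learned.

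### 3.2 A Framework with Adaptive Links

Algorithm 1 is (3) with each link weight proportional to the largest multiplier seen on that link. It runs on each block separately, so we omit the index $j$.

**Algorithm 1** Decentralized adaptive gradient method with adaptive links

1. **Input:** $\epsilon>0$, $D$, and $x_{1,i}\in X_i$. On every link set $p_0=0$, $\kappa_0=0$, $M_0=\epsilon$.
2. **For** $t=1,\dots,T$, at all nodes $i$ in parallel:
3. &emsp;Send $x_{t,i}$ to the neighbors. For each $k\sim i$, set $y_{t,ik}=x_{t,i}-x_{t,k}$.
4. &emsp;$p_{t,ik}=p_{t-1,ik}+\kappa_{t-1,ik}\,y_{t,ik}$
5. &emsp;$M_{t,ik}=\max\{M_{t-1,ik},\|p_{t,ik}\|\}$ and $\kappa_{t,ik}=M_{t,ik}/(4D)$
6. &emsp;Choose a direction $m_{t,i}$ and a number $b_{t,i}\ge b_{t-1,i}\ge0$.
7. &emsp;Compute $Q_{t,i}$, $a_{t,i}$ and $x_{t+1,i}$ by (3).

Both endpoints of a link compute the same weight from the iterates alone. Each round thus sends one vector per node, compared with two in Chen et al. (2021). Line 6 is the only place where the centralized method enters.

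**Theorem 2.** *Assume A1. Let the sets $X_i$ have diameter at most $D$ and a common point. The following holds for every sequence of choices in line 6.*

*(i) For all $z_i\in X_i$,*
$$\sum_{t=1}^T\sum_i\Big(\langle m_{t,i},x_{t+1,i}-z_i\rangle-\langle Q_{t,i},z_i\rangle+\frac{b_{t,i}}2\|x_{t+1,i}-x_{t,i}\|^2\Big)\le\frac{D^2}2\sum_ib_{T,i}+\frac{D\epsilon|E|}2 .$$
*When all $z_i$ are equal, the terms containing $Q_{t,i}$ sum to zero.*

*(ii) For all nodes $i,k$ and all $s\le T$,*
$$\Big\|\sum_{t=2}^{s+1}(x_{t,i}-x_{t,k})\Big\|\le5D\,\mathrm{dist}(i,k)\Big(1+\log\frac{M^*}{\epsilon}\Big),$$
*where*
$$M^*=\epsilon\Big(1+\frac{|E|}3\Big)+\frac23\sum_{t,i}\|m_{t,i}\|+\frac D3\sum_ib_{T,i}.$$

For a common comparator, part (i) is the bound the nodes would have without any links, apart from the term in $\epsilon$. Part (ii) says that they nevertheless agree, with only a logarithmic dependence on the size and heterogeneity of their gradients.

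**Proof Sketch of Theorem 2:** The details are in Appendices A and B.

*Step 1: The cost of a link.* A link raises $a_{t,i}$ at its two endpoints. This adds at most $DM/2$ to the regret, where $M$ is its final running maximum.

*Step 2: The link repays this cost.* The link also contributes $\sum_t(\|p_{t+1}\|^2-\|p_t\|^2)/(2\kappa_t)$ with a favorable sign. Its weight increases only when $\|p_t\|$ sets a record, so this sum is at least $2D(M-\epsilon)$. The surplus proves (i) and also bounds $M$.

*Step 3: Disagreement.* Persistent disagreement makes $M$ grow exponentially. Since $M$ is bounded polynomially, the cumulative disagreement is logarithmic.

### 3.3 Application to AdaGrad

Decentralized AdaGrad starts all nodes at one point $x_{\rm init}\in X$ and uses, in block $j$,
$$m^j_{t,i}=g^j_{t,i},\qquad b^j_{t,i}=\frac1{D_j}\Big(\sum_{s\le t}\|g^j_{s,i}\|^2\Big)^{1/2}.$$
Node $i$ outputs $\bar x_i=\frac1T\sum_{t=1}^Tx_{t,i}$. The method needs no horizon, Lipschitz constant or network parameter. Define
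$$A_T=\frac1{NT}\sum_jD_j\Big(\frac32\sum_i\mathbb E\Big(\sum_{t=1}^T\|g_{t,i}^j\|^2\Big)^{1/2}+\frac{\epsilon|E|}2\Big),\qquad\Gamma_T=\frac{5\ell_T}T\sum_jD_j\,S_T^{d_j}(G_{\cdot j}).$$

**Theorem 3.** *Assume A1–A3. Decentralized AdaGrad satisfies the following for every $T$.*

*(i) There is a point $\hat x$, each block of which is a convex combination of the outputs $\bar x_i^j$, such that*
$$\mathbb Ef(\hat x)-f^*\le A_T+\Gamma_T\qquad\text{and}\qquad\frac1N\sum_{i,j}G_{ij}\|\bar x_i^j-\hat x^j\|\le\Gamma_T.$$

*(ii) If $G_{ij}$ does not depend on $i$, then $\frac1N\sum_k\mathbb Ef(\bar x_k)-f^*\le A_T+2\Gamma_T$.*

*(iii) Every node $k$ satisfies*
$$\mathbb Ef(\bar x_k)-f^*\le A_T+\frac{5\ell_T}{NT}\sum_{i,j}D_jG_{ij}\,\mathrm{dist}(i,k).$$

Up to the term in $\epsilon$, $A_T$ is the average of the local AdaGrad bounds. By (1), $\Gamma_T$ is within a logarithm of both the distance bound and the accelerated spectral bound for the best mixing matrix. For a single block with exact subgradients, the method thus recovers the rate of Scaman et al. (2018) up to a logarithm, with no tuning. Section 4 gives networks on which it is polynomially better.

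To isolate communication from local computation, let the nodes take proximal steps. Set $b_{t,i}=0$ and
$$x_{t+1,i}=\arg\min_{x\in X}\ f_i(x)+\langle Q_{t,i},x\rangle+\sum_j\frac{a^j_{t,i}}2\|x^j-x^j_{t,i}\|^2 .$$
Node $i$ now outputs the average of $x_{2,i},\dots,x_{T+1,i}$.

**Corollary 3.1.** *Under A1 and A2, the proximal method satisfies Theorem 3 with $A_T$ replaced by $\frac{\epsilon|E|}{2NT}\sum_jD_j$.*

### 3.4 A Matching Lower Bound on Every Graph

We use the zero-respecting model (Carmon et al., 2020). Each node has a set of *active* coordinates, which is initially empty.

- Between rounds, a node may call a subgradient oracle, or a proximal oracle over $X$ with a diagonal metric, any number of times. Its queries must be supported on its active coordinates. The support of each answer becomes active.
- In a communication round, a node activates every coordinate that is active at one of its neighbors.
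- An output is any point of $X$ supported on coordinates that are active somewhere in the network.

The model allows unlimited message sizes and full knowledge of the graph and the constants. It contains linear-span methods, coordinate-wise adaptive methods and methods based on spanning trees. It also contains the two methods of Section 3.3 when they start at the origin of a box.

**Theorem 4.** *Fix any graph satisfying A1, any $T\ge1$, and any numbers $D_j>0$ and $G_{ij}\ge0$. Suppose that either*

*(a) every block has dimension at least $8T$, or*

*(b) all blocks are scalar, and every pair $(D_j,G_{\cdot j})$ that occurs does so at least $8T$ times.*

*Then there are a box $X$, losses satisfying A2, and an exact subgradient oracle such that every output $x$ of a zero-respecting algorithm after $T$ rounds satisfies*
$$f(x)-f^*\ge\frac1{8T}\sum_jD_j\,S_T^1(G_{\cdot j}).$$

The term $\Gamma_T$ exceeds this bound by a factor of at most $40\ell_T$ in case (b), and at most $240\ell_T\sqrt{\log N}$ in case (a). One local rule is therefore nearly as communication-efficient as the best algorithm designed for the given graph and constants.

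### 3.5 Application to Unreliable Links

Suppose that each link is up or down in each round, according to an arbitrary pattern that is fixed but unknown. Both endpoints observe the current state of the link. When it is up, it delivers all iterates not yet delivered.

Let $\tau_e$ be one plus the length of the longest outage of link $e$ during rounds $1,\dots,T$. Let $\mathrm{dist}_\tau$ be the shortest-path metric with edge lengths $\tau_e$.

**Theorem 5.** *Assume A1–A3. There is a variant of decentralized AdaGrad, with the same inputs, that satisfies Theorem 3 after three replacements: $\mathrm{dist}$ by $\mathrm{dist}_\tau$ (also in the spread), $|E|$ by $2|E|$, and $5\ell_T$ by $C(\ell_T+\log T)$. Here $C$ is an absolute constant.*

The method thus competes with the most reliable routes in hindsight. A link may even fail permanently, which would stall aggregation over a fixed spanning tree containing it.

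### 3.6 Application to Nonconvex Optimization

We now take $X=\mathbb R^d$ with scalar blocks and replace A2 and A3 by the following assumption.

**A4.** $\|\nabla f_i(x)-\nabla f_i(x')\|_1\le L\|x-x'\|_\infty$ for all $i$, and $\Delta=f(x_{\rm init})-\inf f$ is finite. Stochastic gradients are unbiased, independent given the query points, and bounded by $G$ in $\ell_\infty$ norm. Coordinate $j$ has variance at most $\sigma_j^2$, and $\sigma=\sum_j\sigma_j$.

Algorithm 2 uses adaptive links to cancel opposing local gradients. It then takes an approximate sign step.

**Algorithm 2** Decentralized sign descent with adaptive links

1. **Input:** $\eta,\epsilon>0$, integers $R,B,K,P$, and $\theta_{1,i}=x_{\rm init}$.
2. **For** $r=1,\dots,R$, at all nodes $i$ in parallel:
3. &emsp;Let $h_i$ be the average of $B$ stochastic gradients at $\theta_{r,i}$.
4. &emsp;**Repeat** $P+1$ times:
5. &emsp;&emsp;Run Algorithm 1 afresh for $K$ rounds from $\theta_{r,i}$, with $m_{t,i}=h_i$, $b_{t,i}=0$, $D=2\eta$ and $X_i^j=[\theta^j_{r,i}-\eta,\theta^j_{r,i}+\eta]$.
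6. &emsp;&emsp;$h_i\leftarrow h_i+\frac1K\sum_{t=1}^KQ_{t,i}$
7. &emsp;Set $\theta_{r+1,i}=\frac1K\sum_{t=1}^Kx_{t+1,i}$, using the last run.

**Theorem 6.** *Assume A1 and A4, and let $K\ge80\,\mathrm{diam}\cdot\ell_K$. Then $\|\theta_{r,i}-\theta_{r,k}\|_\infty\le\eta/8$ for all $r,i,k$, and every node $k$ satisfies*
$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(\theta_{r,k})\|_1\le\frac{2\Delta}{\eta R}+2L\eta+\frac{3\sigma}{\sqrt{NB}}+2d\big(\epsilon N+7^{-P}G\big).$$

Given a budget of $T$ rounds and $T$ samples per node, choose
$$B=\lceil\sqrt{T/N}\,\rceil,\quad R=\lfloor T/B\rfloor,\quad\eta=R^{-1/2},\quad P=\lceil\log T\rceil,\quad K=\Big\lfloor\frac B{P+1}\Big\rfloor,\quad\epsilon=\frac1{NT}.$$
These choices use only $N$ and $T$. The condition on $K$ holds once $T\ge CN\,\mathrm{diam}^2\log^4(NT(2+G))$, and the bound is then
$$O\Big(\frac{\Delta+L+\sigma}{(NT)^{1/4}}+\frac{d(1+G)}T\Big).$$
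For comparison, the bound of Chen et al. (2021) exhibits linear speedup only for $T\gtrsim N^3/(1-\lambda)^4$, where $1-\lambda$ is the spectral gap and other constants are suppressed. The threshold $N\,\mathrm{diam}^2$ is the one attained with global preprocessing by Lu and De Sa (2021). We do not improve that threshold, but reach it, up to logarithms, by a purely local rule.

## 4 Illustrative Examples

The table compares the spread with the middle bound in (1), evaluated at the best matrix $W$. Each entry is the coefficient of $D/T$ in the communication term, up to logarithms.

| Network | Lipschitz constants $w$ | Best spectral bound | Spread |
|---|---|---|---|
| Ring | all equal to 1 | $\Omega(N)$ | $O(N)$ |
| Bounded-degree expander | all equal to 1 | $\Omega(1)$ | $O(1)$ |
| Two binary trees joined by a link | all equal to 1 | $\Omega(\sqrt N)$ | $O(\log N)$ |
| Two cliques joined by a link | all equal to 1 | $\Omega(\sqrt N)$ | $O(1)$ |
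| Ring | 1 on $r$ consecutive nodes, 0 elsewhere | $\Omega(\sqrt{rN})$ | $O(r^2/N)$ |

The last column follows from (1). The spectral entries follow by inserting a test vector into the Rayleigh quotient. We use the distance to a fixed node on the ring, and $\pm1$ on the two halves of the joined graphs.

The last row describes a feature that is used only in one region of the network. With exact subgradients, its communication term falls below the AdaGrad bound $O(Dr/(N\sqrt T))$ after $\tilde O(r^2)$ rounds. A single global aggregation already takes $\Omega(N)$ rounds. Different coordinates may be used in different regions, and the algorithm is not told which.

## 5 Conclusion

Agreement on learning rates removes the bias of decentralized adaptive methods, but it can forfeit a large benefit of adaptivity. With adaptive links and unequal learning rates, one algorithm attains nearly optimal communication on every graph without knowing the graph.

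Our optimality result concerns the communication term for convex Lipschitz losses in the zero-respecting model, and a logarithmic gap remains. Theorem 1 concerns the two families (2) and (3), not every method with a common learning rate. It remains open to find a single-loop nonconvex method that adapts to the local smoothness constants as Theorem 3 adapts to the local Lipschitz constants.

# Appendix

Appendix A contains three lemmas. Appendices B–F prove Theorems 2–6 in order.

## A Proof of Auxiliary Lemmas

**Lemma A.1.** *Consider one step of (3) with arbitrary positive weights. Let $U\subseteq V$, $z_i\in X_i$ and $\delta_i=x_{t+1,i}-x_{t,i}$. Then*
$$\begin{aligned}
&\sum_{i\in U}\Big(\langle m_{t,i},x_{t+1,i}-z_i\rangle-\langle Q_{t,i},z_i\rangle+\frac{b_{t,i}}2\|\delta_i\|^2\Big)+\sum_{e\subset U}\frac{\|p_{t+1,e}\|^2-\|p_{t,e}\|^2}{2\kappa_{t,e}}\\
&\qquad+\sum_{i\in U,\ k\notin U,\ k\sim i}\langle q_{t,ik},x_{t+1,i}\rangle\ \le\ \sum_{i\in U}\frac{a_{t,i}}2\Big(\|x_{t,i}-z_i\|^2-\|x_{t+1,i}-z_i\|^2\Big).
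\end{aligned}$$

**Proof:** The optimality condition of the projection gives
$$\langle m_{t,i}+Q_{t,i},x_{t+1,i}-z_i\rangle\le\frac{a_{t,i}}2\Big(\|x_{t,i}-z_i\|^2-\|x_{t+1,i}-z_i\|^2-\|\delta_i\|^2\Big).$$
Sum this over $U$. Since $q_{t,ik}=-q_{t,ki}$, a link $e=\{i,k\}\subset U$ contributes $\langle q_t,y_{t+1}\rangle$ to $\sum_{i\in U}\langle Q_{t,i},x_{t+1,i}\rangle$. Expanding $p_{t+1}=p_t+\kappa_ty_{t+1}$ shows that
$$\langle q_t,y_{t+1}\rangle=\frac{\|p_{t+1}\|^2-\|p_t\|^2}{2\kappa_t}+\frac{\kappa_t}2\Big(\|y_t\|^2-\|y_{t+1}-y_t\|^2\Big).$$
The last term is at least $-\kappa_t(\|\delta_i\|^2+\|\delta_k\|^2)$. These losses are absorbed because $a_{t,i}/2=b_{t,i}/2+\sum_{k\sim i}\kappa_{t,ik}$. ∎

**Lemma A.2.** *Consider a link of Algorithm 1 with $\|y_t\|\le2D$ for all $t$. For every $s\ge1$,*
$$\sum_{t=1}^s\frac{\|p_{t+1}\|^2-\|p_t\|^2}{2\kappa_t}\ge2D(M_{s+1}-\epsilon),\qquad\Big\|\sum_{t=1}^sy_{t+1}\Big\|\le5D\Big(1+\log\frac{M_{s+1}}\epsilon\Big).$$

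**Proof:** We have $p_1=0$ and $M_1=\epsilon$. By summation by parts, the first sum equals
$$2D\Big[\frac{\|p_{s+1}\|^2}{M_{s+1}}+\sum_{t=1}^s\|p_{t+1}\|^2\Big(\frac1{M_t}-\frac1{M_{t+1}}\Big)\Big].$$
Whenever $M_{t+1}>M_t$, we have $\|p_{t+1}\|=M_{t+1}$. So the $t$-th summand is at least $M_{t+1}-M_t$, and the first claim follows.

In the same way,
$$\sum_{t=1}^sy_{t+1}=4D\sum_{t=1}^s\frac{p_{t+1}-p_t}{M_t}=4D\Big[\frac{p_{s+1}}{M_{s+1}}+\sum_{t=1}^sp_{t+1}\Big(\frac1{M_t}-\frac1{M_{t+1}}\Big)\Big].$$
Its norm is at most $4D\big[1+\sum_t(M_{t+1}/M_t-1)\big]$. Since $\|y_{t+1}\|\le2D$, each ratio $M_{t+1}/M_t$ lies in $[1,3/2]$. On this interval $u-1\le\frac54\log u$, and the logarithms telescope. ∎

**Lemma A.3.** *The three inequalities in (1) hold.*

**Proof:** Let $\varphi$ be feasible. For the first inequality, take $c=\varphi(k)$.

For the second, take $c$ to be the mean of $\varphi$. Apply Cauchy–Schwarz and
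$$(1-\lambda_2(W))\sum_i\|\varphi(i)-c\|^2\le\frac12\sum_{i,k}W_{ik}\|\varphi(i)-\varphi(k)\|^2\le N.$$

For the third, we may assume $w\ne0$. Define
$$F(\varphi)=\min_c\frac1N\sum_iw_i\|\varphi(i)-c\|,\qquad F'(\varphi)=\frac{\sum_{i,k}w_iw_k\|\varphi(i)-\varphi(k)\|}{N\sum_kw_k}.$$
Then $F\le F'\le2F$. Let $\psi=\langle\xi,\varphi\rangle$ for a standard Gaussian vector $\xi$, and let
$$\Lambda=\max_{i\ne k}\frac{|\psi(i)-\psi(k)|}{\min\{\mathrm{dist}(i,k),T\}}.$$
The Gaussian maximal inequality gives $\mathbb E\Lambda\le2\sqrt{\log N}$. Therefore
$$\sqrt{2/\pi}\,F'(\varphi)=\mathbb EF'(\psi)\le2\,S_T^1(w)\,\mathbb E\Lambda\le4\sqrt{\log N}\,S^1_T(w).$$
Since $4\sqrt{\pi/2}\le6$, the claim follows. ∎

## B Proof of Theorem 2

Define $p_{T+1}$ and $M_{T+1}$ by lines 4 and 5 of Algorithm 1. The sets $X_i$ have a common point, so $\|y_t\|\le2D$ on every link.

Sum Lemma A.1 with $U=V$ over $t=1,\dots,T$. Each $a_{t,i}$ is nondecreasing in $t$, and $\|x_{t,i}-z_i\|\le D$. So the right side sums to at most
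$$\frac{D^2}2\sum_ia_{T,i}=\frac{D^2}2\sum_ib_{T,i}+2D^2\sum_e\kappa_{T,e}\le\frac{D^2}2\sum_ib_{T,i}+\frac D2\sum_eM_{T+1,e}.$$
By Lemma A.2, the link terms on the left sum to at least $2D\sum_e(M_{T+1,e}-\epsilon)$. Writing $\mathcal R$ for the left side of (i), we obtain
$$\mathcal R+\frac{3D}2\sum_e(M_{T+1,e}-\epsilon)\le\frac{D^2}2\sum_ib_{T,i}+\frac{D\epsilon|E|}2.\tag{4}$$
Since $M_{T+1,e}\ge\epsilon$, this proves (i).

Now take all $z_i$ equal to a common point. Then $\mathcal R\ge-D\sum_{t,i}\|m_{t,i}\|$, so (4) gives $M_{T+1,e}\le M^*$ for every link. Adding the second bound of Lemma A.2 along a shortest path proves (ii). ∎

## C Proof of Theorem 3 and Corollary 3.1

Let $x^*$ be a minimizer. Fix a block and put $v_{t,i}=\sum_{s\le t}\|g_{s,i}\|^2$. Young's inequality gives
$$\langle g_{t,i},x_{t,i}-x_{t+1,i}\rangle\le\frac{b_{t,i}}2\|x_{t+1,i}-x_{t,i}\|^2+\frac{D\|g_{t,i}\|^2}{2\sqrt{v_{t,i}}},$$
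with the convention $0/0=0$. We also have $\sum_t\|g_{t,i}\|^2/\sqrt{v_{t,i}}\le2\sqrt{v_{T,i}}$. Hence Theorem 2(i) with $z_i=x^*$ yields
$$\sum_{t,i}\langle g_{t,i},x_{t,i}-x^*\rangle\le\frac{3D}2\sum_i\sqrt{v_{T,i}}+\frac{D\epsilon|E|}2.$$
Sum over blocks, take expectations and use convexity. This gives
$$\frac1N\sum_i\mathbb Ef_i(\bar x_i)-f^*\le A_T.\tag{5}$$

Since $\|g_{t,i}\|\le G$ and $Db_{T,i}\le TG$, we have $M^*\le\epsilon N^2+NTG$. The initial points agree, so Theorem 2(ii) gives, on every sample path,
$$\|\bar x_i^j-\bar x_k^j\|\le\frac{5D_j\ell_T}T\,\mathrm{dist}(i,k).\tag{6}$$
By A2, every $x\in X$ satisfies
$$f(x)\le\frac1N\sum_if_i(\bar x_i)+\frac1N\sum_{i,j}G_{ij}\|\bar x_i^j-x^j\|.\tag{7}$$
Taking $x=\bar x_k$ and using (5) and (6) proves (iii).

By (6) and the diameter bound, the map $i\mapsto T\bar x_i^j/(5D_j\ell_T)$ is feasible in the definition of $S_T^{d_j}$. Let $\hat x^j$ minimize $\sum_iG_{ij}\|\bar x_i^j-c\|$ over $c$. It can be chosen in the convex hull of the outputs, because projecting onto that hull increases no distance. This proves the second inequality in (i), and the first follows from (5) and (7).

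If $G_{ij}=G_j$ for all $i$, then $f(\bar x_k)\le f(\hat x)+\sum_jG_j\|\bar x_k^j-\hat x^j\|$. Averaging over $k$ proves (ii).

For Corollary 3.1, the optimality condition of the proximal step is (3) with some $m_{t,i}\in\partial f_i(x_{t+1,i})$. Theorem 2(i) with $b_{t,i}=0$ gives (5) with the stated value of $A_T$. The rest of the proof is unchanged. ∎

## D Proof of Theorem 4

**Choice of a potential.** Fix a weight vector $w$, and let $\varphi:V\to[0,T]$ attain $S=S_T^1(w)$. We may take $\varphi$ to be integer valued. Indeed, let $\xi$ be uniform on $[0,1)$. The map $\lfloor\varphi+\xi\rfloor$ is feasible and has mean $\varphi$, and the objective defining $S$ is convex in $\varphi$.

**The instance.** Use $8T$ variables $u_1,\dots,u_{4T},v_1,\dots,v_{4T}\in[0,1]$, with the convention $u_s=1$ for $s\le0$. Node $i$ holds
$$\phi_i(u,v)=w_i\sum_{s=1}^{4T}\big|u_{s-2\varphi(i)}-v_s\big|.$$
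Each variable occurs in at most one term of $\phi_i$. So every coordinate of a subgradient is at most $w_i$ in absolute value. All $\phi_i$ vanish at the all-ones point. The oracle uses the subgradient $0$ for $|\cdot|$ at $0$.

**Active coordinates.** At node $i$, give $u_s$ the label $s+\varphi(i)$ and give $v_s$ the label $s-\varphi(i)$. We claim that after $t$ rounds and any further local computation, every active coordinate has label at most $T+t$.

Across a link, the label of a coordinate changes by at most one. A communication round therefore raises the bound by at most one.

For local computation, note that the two variables in a term of $\phi_i$ have the same label $s-\varphi(i)$. A term containing the constant $1$ has $s\le2\varphi(i)$, so its label is at most $T$. Hence, at a permitted query, every term with label above $T+t$ consists of two variables equal to zero. The subgradient vanishes on these variables. The proximal problem separates over terms, so it leaves them at zero. Variables that occur in no term also remain zero. This proves the claim by induction.

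**The error.** After $T$ rounds, any output has $u_s=0$ for $s>2T$. Since $4T-2\varphi(i)\ge2T$,
$$\sum_{s=1}^{4T}\big(u_{s-2\varphi(i)}-v_s\big)=2\varphi(i)-c,\qquad\text{where }c=\sum_{s=1}^{4T}(v_s-u_s)$$
does not depend on $i$. Therefore
$$\frac1N\sum_i\phi_i(u,v)\ge\frac1N\sum_iw_i\,|2\varphi(i)-c|\ge2S.$$

**Scaling.** In case (a), use one copy per block, with $w=G_{\cdot j}$, and fix any unused coordinates at zero. Let $\nu=D_j/\sqrt{8T}$. On the cube $[0,\nu]^{8T}$, use the loss $\nu\,\phi_i(x/\nu)/\sqrt{8T}$. The cube has diameter $D_j$, the loss is $G_{ij}$-Lipschitz, and the error is at least $D_jS/(4T)$.

In case (b), a group of $n\ge8T$ identical coordinates holds at least $n/(16T)$ disjoint copies of $D_j\phi_i(x/D_j)$. Each copy has error at least $2D_jS$.

In both cases the errors add over copies, which proves the theorem. ∎

## E Proof of Theorem 5

**The variant.** Each link $e=\{i,k\}$ operates in sessions with parameters $n=1,2,4,\dots$. A session starts in the first available round in which the link is up. It replaces $e$ by a path of $n$ edges with $n-1$ virtual nodes. The virtual nodes start at $x_{\rm init}$ and run Algorithm 1 on $X$ with $m=0$ and $b=0$. The edges of the path use $\epsilon/n^2$ in place of $\epsilon$.

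In round $t$, the iterate of the neighbor of $i$ on this path depends on the iterates of $k$ only up to round $t-n+1$. So $i$ can simulate it whenever the link was up in one of the rounds $t-n+1,\dots,t$. The same holds for $k$.

In the first round where this condition fails, both endpoints remove the path. Each keeps the last weight of its adjacent path edge in the sum defining its $a_{t,\cdot}$. The next session starts when the link is next up. A node with $a_{t,i}=0$ does not move.

**Regret.** Apply Lemma A.1 in each round to the current graph, with a common comparator, counting retired weights as part of $b_{t,i}$. Every $a_{t,i}$ is nondecreasing. Sum over the lifetime of each node and each edge.

As in Appendix B, a path edge with initial value $\epsilon'$ and final maximum $M$ costs at most $DM/2$ and repays at least $2D(M-\epsilon')$. The initial values belonging to one link sum to at most $\epsilon\sum_n1/n\le2\epsilon$. So (4) holds with $2\epsilon|E|$ in place of $\epsilon|E|$, where the sum now runs over all path edges and each subtracts its own initial value. This gives (5) with $2|E|$ in place of $|E|$. It also gives $M\le\epsilon N^2+NTG$ on every path edge.

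**Disagreement.** A session with $n\ge\tau_e$ never ends. Hence every session has $n<2\tau_e$, the parameters sum to at most $4\tau_e$, and there are at most $2+\log_2\tau_e$ sessions. Note also that $\tau_e\le T+1$.

Apply Lemma A.2 along the path, and bound the first round of the session by $D$. The sum of $x_{t,i}-x_{t,k}$ over one session then has norm $O(Dn(\ell_T+\log T))$. The rounds outside sessions form at most $3+\log_2\tau_e$ intervals. Each consists of down rounds and is therefore shorter than $\tau_e$. Altogether,
$$\Big\|\sum_{t=1}^T(x_{t,i}-x_{t,k})\Big\|\le CD\,\tau_e\,(\ell_T+\log T).$$
Adding along paths gives (6) with $\mathrm{dist}_\tau$ and the new logarithmic factor. The remainder of Appendix C applies unchanged. ∎

## F Proof of Theorem 6

**One run.** Fix a coordinate and one execution of lines 5 and 6. Write $\theta_i$ for the starting points, $\theta_i^+$ for the averaged iterates, and $h_i,h_i^+$ for the directions before and after the run. The mean $\bar h$ of the directions is unchanged, because $\sum_iQ_{t,i}=0$. Put
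$$H=\frac1N\sum_i|h_i|,\qquad H^+=\frac1N\sum_i|h_i^+|,\qquad\epsilon'=\frac{\epsilon|E|}{NK}.$$

Assume that the $\theta_i$ are within $\eta/8$ of each other and that $H\le\frac43(G+\epsilon')$. The intervals $X_i$ then have a common point, and
$$M^*\le\epsilon\Big(1+\frac{11}9|E|\Big)+\frac89NKG\le\epsilon N^2+NKG.$$
Theorem 2(ii) gives
$$|\theta_i^+-\theta_k^+|\le\frac{10\eta\,\mathrm{diam}\cdot\ell_K}K\le\frac\eta8.$$

Fix a node $k$ and take $z_i=\theta_k-\frac78\eta\,\mathrm{sign}(h_i^+)$, which lies in $X_i$. Theorem 2(i) reads
$$\frac1N\sum_i\big(h_i\theta_i^+-h_i^+z_i\big)\le\eta\epsilon'.$$
Replacing each $\theta_i^+$ by $\theta_k^+$ costs at most $\eta H/8$. Hence
$$\frac{\bar h\,(\theta_k^+-\theta_k)}\eta\le-\frac78H^++\frac18H+\epsilon'.\tag{8}$$
Since $|\theta_k^+-\theta_k|\le\eta$, this implies
$$H^+\le\frac87\big(|\bar h|+\epsilon'\big)+\frac H7.\tag{9}$$

After line 3 we have $|\bar h|\le H\le G$. So (9) preserves the assumed bound on $H$. By induction over runs and over $r$, both assumptions always hold. This proves the consensus claim.

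**One outer step.** By (9), after $P$ runs we have $H\le\frac43(|\bar h|+\epsilon')+7^{-P}G$. Apply (8) to the last run, using $H^+\ge|\bar h|$ and $2\epsilon'\le\epsilon N$, and sum over coordinates. With $\bar h$ now denoting the whole vector,
$$\langle\bar h,\theta_{r+1,k}-\theta_{r,k}\rangle\le-\frac23\eta\|\bar h\|_1+\eta\rho,\qquad\rho=d\big(\epsilon N+7^{-P}G\big).$$

Let $e_r=\bar h-\nabla f(\theta_{r,k})$. The consensus claim and A4 give
$$\mathbb E\|e_r\|_1\le\frac{L\eta}8+\frac\sigma{\sqrt{NB}}.$$
The step has $\ell_\infty$ norm at most $\eta$, so smoothness yields
$$f(\theta_{r+1,k})\le f(\theta_{r,k})-\frac23\eta\|\nabla f(\theta_{r,k})\|_1+\frac53\eta\|e_r\|_1+\eta\rho+\frac{L\eta^2}2.$$
Take expectations, sum over $r$, and divide by $2\eta R/3$. This gives the stated bound. ∎
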